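# An Elementary Proof of Index-based Threshold Scheduling for Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main scheduling theorem of Shisher, Sun, and Hou for remote inference. The theorem concerns a bounded, possibly non-monotonic function of the Age of Information (AoI) and i.i.d. transmission times with a finite mean. Its optimal policy uses one buffer position and transmits when an index reaches the root of a scalar equation. Our proof uses no dynamic programming. It rests on one summation identity and the observation that the index rule selects a minimizer of a single explicit sequence. We prove optimality whenever the root exists. We also prove that it exists whenever the optimal cost is below the lower limiting average of the AoI function. An example shows that existence, which the original statement asserts unconditionally, can fail otherwise. When the averages of the AoI function converge, the same argument gives indexability and the Whittle index. Finally, we prove the multi-source asymptotic optimality theorem directly under its original assumptions: bounded transmission times, eventually constant AoI functions, and a uniform global attractor.

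## I. Introduction

In remote inference, a receiver predicts a changing target from features that arrive over a channel. The prediction error depends on the age of the feature in use, known as the Age of Information (AoI) [3]. Shisher, Sun, and Hou [1] showed that this dependence need not be monotonic. A transmitter may therefore benefit from waiting, and from sending an older feature stored in its buffer.

The central scheduling result of [1] solves this problem with an index-based threshold policy. It appears as [1, Theorems 4–5] and, with a transmission cost, as [1, Theorems 7–8]. The multi-source policy of [1] is built on it. Its proof [1, Appendix M] formulates an average-cost semi-Markov decision process and invokes the Bellman optimality equation. It then determines the waiting time one slot at a time, using a fractional programming lemma. Since the state and action spaces are infinite, the use of the Bellman equation itself needs justification.

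We show that these steps can be avoided. This paper makes the following contributions:

- We prove the threshold theorem for bounded AoI functions, i.i.d. transmission times with a finite mean, and any real transmission cost, whenever the threshold equation has a root (Theorems 1–2). Optimality holds among all causal, signal-agnostic policies, including randomized and history-dependent ones. The proof uses no Bellman equation, relative value function, or renewal theorem.

- We give a sufficient condition for the root to exist. Some condition is necessary: in Example 1 there is no root, and the policy prescribed in [1] has the largest possible cost. Theorem 1 covers every instance in which the conclusion of [1, Theorem 4] is true.

- We obtain indexability and the Whittle index from the same argument, provided that the averages of the AoI function converge (Theorem 3). We also prove asymptotic optimality under the truncation and attractor assumptions of [1, Theorem 11], without citing a restless bandit theorem (Theorem 4).

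The information-theoretic part of [1] is independent of these results and is not treated here.

### A. Related Works

Optimal waiting for non-decreasing AoI functions was studied in [4], [5]. The index policy for non-monotonic functions is due to Shisher and Sun [2] and to [1], and was motivated by the Gittins index [9]. Its extensions to two-way delay [7] and to two modalities [8] also proceed through a Bellman equation. For non-decreasing functions and unit transmission times, Tripathi and Modiano [6] already noted that one should never transmit if no suitable threshold exists.

Several of our ingredients are known. Sun and Cyr [5] express the cost between two deliveries through an antiderivative of the AoI function, in an analysis restricted to regenerative policies. Subtracting a trial value from the cost is Dinkelbach's method [10], and our handling of a random sum is the usual proof of Wald's identity. The partial-sum form of the index test and the concavity of the threshold equation both occur in [1]. Our contribution is to combine these ingredients into a direct finite-horizon bound for every policy, which replaces the dynamic programming argument.

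The multi-source relaxation and index are due to Whittle [11]. The proof of Theorem 4 is the standard mean-field argument of [12]–[14], and we claim no novelty for that technique. It shows that the reduction to binary actions and the linear programming priority conditions used in [1] are not needed.

## II. Index-based Threshold Scheduling: The Single-source Case

### A. System Model and Problem Formulation

Time is slotted. For $i=0,1,\ldots$, feature $i$ is taken from buffer position $b_i\in\{0,\ldots,B-1\}$, submitted in slot $S_i$, and delivered in slot $D_i=S_i+T_i$. We require $S_0=0$ and $S_{i+1}\ge D_i$. The transmission times $T_i$ are i.i.d. copies of a positive integer random variable $T$ with mean $\mu<\infty$. As in the analysis of [1], the AoI is

$$
\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}. \tag{1}
$$

Before $D_0$, it grows from a fixed initial value. Let $c(t)=1$ if $S_i\le t<D_i$ for some $i$, and let $c(t)=0$ otherwise.

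A policy chooses the $S_i$ and $b_i$ causally, without observing the signal. It may randomize, and it may stop transmitting by setting $S_i=\infty$. The only consequence of causality that we use is that $T_i$ is independent of

$$
H_i=(S_0,b_0,T_0,\ldots,S_{i-1},b_{i-1},T_{i-1},S_i,b_i).
$$

Let $p:\{1,2,\ldots\}\to\mathbb R$ be the inference error function. We assume throughout that $p$ is bounded. This is the hypothesis of [1, Theorem 4], which we take to apply also to [1, Theorems 7–8]. Given a transmission cost $\lambda\in\mathbb R$, the cost of a policy is

$$
\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=0}^{n-1}\big[p(\Delta(t))+\lambda c(t)\big]. \tag{2}
$$

Let $\bar p_{opt}$ be the infimum of (2) over all policies. Let $\bar p_{b,opt}$ be the infimum over policies with $b_i=b$ for all $i$. The case $\lambda=0$ is the problem of [1, Theorems 4–5]. General $\lambda$, with the source weight absorbed into $p$, is the problem of [1, Theorems 7–8].

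### B. Optimality of the Threshold Policy

The index of [1], [2] is

$$
\gamma(\delta)=\inf_{\tau\in\{1,2,\ldots\}}\frac1\tau\sum_{k=0}^{\tau-1}\mathbb E\,p(\delta+k+T). \tag{3}
$$

The *threshold policy* $(b,\beta)$ always uses position $b$ and submits at the times

$$
S_{i+1}=\min\{t\ge D_i:\gamma(\Delta(t))\ge\beta\}. \tag{4}
$$

Its *threshold equation* is

$$
\mathbb E\sum_{t=D_i}^{D_{i+1}-1}p(\Delta(t))+\lambda\mu-\beta\,\mathbb E[D_{i+1}-D_i]=0. \tag{5}
$$

A *root* is a number $\beta$ such that, under (4), $\mathbb E[D_{i+1}-D_i]$ is finite and (5) holds. We also define

$$
p_\infty=\liminf_{n\to\infty}\frac1n\sum_{k=1}^{n}p(k). \tag{6}
$$

We first treat a fixed buffer position.

**Theorem 1.** *If $p$ is bounded and the $T_i$ are i.i.d. with a finite mean, then the following hold for every $b$ and $\lambda$:*

*(a) If $\beta$ is a root of (5), then $\beta=\bar p_{b,opt}$, and the threshold policy $(b,\beta)$ attains this value. In particular, the root is unique, and under this policy*

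$$
\bar p_{b,opt}=\frac{\mathbb E\sum_{t=D_i}^{D_{i+1}-1}p(\Delta(t))+\lambda\mu}{\mathbb E[D_{i+1}-D_i]}.
$$

*(b) We always have $\bar p_{b,opt}\le p_\infty$. If the inequality is strict, then (5) has a root.*

*Proof sketch.* For integer arguments, define

$$
P_\beta(x)=\sum_{k=1}^{x-1}\big(p(k)-\beta\big),\qquad
F_\beta(x)=\mathbb E\,P_\beta(x+T),\qquad
G_\beta(x)=\inf_{y\ge x}F_\beta(y). \tag{7}
$$

Subtract $\beta$ from the cost of each slot. Suppose that a feature from position $b$ is delivered, and the next feature is submitted at AoI $y$. In expectation, this cycle contributes $F_\beta(y)-F_\beta(b)+\lambda\mu$. The best choice of $y$ minimizes $F_\beta$ over the ages still reachable, and (4) makes exactly this choice. The complete proof is in Appendix A. ∎

The same argument settles the choice of buffer position.

**Theorem 2.** *Under the conditions of Theorem 1, $\bar p_{opt}=\min_b\bar p_{b,opt}$. Let $b^*$ attain this minimum.*

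*(a) If (5) has a root for $b=b^*$, and in particular if $\bar p_{opt}<p_\infty$, then the threshold policy $(b^*,\bar p_{opt})$ is optimal among all policies.*

*(b) If $\bar p_{opt}=p_\infty$ and the averages in (6) converge, then it is optimal to submit nothing after slot $0$.*

*Proof.* See Appendix A. ∎

When the averages in (6) converge, $p_\infty$ is the cost of staying silent. The condition $\bar p_{opt}<p_\infty$ then says only that communication is useful. The statements in [1] carry no such condition, and the next example shows that they need one.

**Example 1 (No Root).** Let $T=1$, $B=1$, and $\lambda=0$. Let $p(1)=1$ and $p(\delta)=0$ for $\delta\ge2$. Periodic transmission with long periods shows that $\bar p_{opt}=0$. Also, $\gamma(\delta)=0$ for every $\delta\ge1$.

For $\beta>0$, rule (4) never submits. For $\beta\le0$, it submits in every slot, and the left side of (5) equals $1-\beta>0$. Hence there is no root, and the policy with threshold $\bar p_{opt}$ has cost $1$. The Bellman equation of [1] has no finite solution either, because at AoI $1$ it reads $h(1)=1+h(1)$.

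## III. Whittle Index Scheduling: The Multi-source Case

### A. Indexability and the Whittle Index

Consider $M$ sources that share $N$ channels. Source $m$ has weight $w_m>0$, error function $p_m$, and its own buffer. Its transmission times are i.i.d. and independent of those of the other sources. Transmissions are non-preemptive, and a source occupies at most one channel at a time.

Charging $\lambda$ per slot of channel use gives problem (2) for each source, with $p=w_mp_m$. Fix one source and write its optimal value as $\bar p_{opt}(\lambda)$. Its state is $(\delta,d)$, where $\delta$ is the AoI and $d$ is the number of slots already spent on an ongoing transmission ($d=0$ if there is none).

Suppose that the averages in (6) converge. By Theorem 2, it is optimal to use the threshold policy when $\bar p_{opt}(\lambda)<p_\infty$, and to stay silent otherwise. The states in which this policy starts no transmission form the set

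$$
\Omega(\lambda)=\{(\delta,d):\ d>0,\ \text{ or }\ \gamma(\delta)<\bar p_{opt}(\lambda),\ \text{ or }\ \bar p_{opt}(\lambda)=p_\infty\}. \tag{8}
$$

This is the passive set of [1], with the silent case added. The source is *indexable* if $\Omega(\lambda)$ increases with $\lambda$. Its *Whittle index* is $W(\delta,d)=\inf\{\lambda:(\delta,d)\in\Omega(\lambda)\}$.

**Theorem 3.** *Suppose that the conditions of Theorem 1 hold and the averages in (6) converge. Then the source is indexable, and $W(\delta,d)=-\infty$ for $d>0$. With $\beta=\gamma(\delta)$,*

$$
W(\delta,0)=\frac1\mu\max_b\big\{F_\beta(b)-\mathbb E\,G_\beta(b+T)\big\}\in(-\infty,\infty]. \tag{9}
$$

*If the threshold policy $(b,\gamma(\delta))$ has a finite mean waiting time, then the term in braces equals*

$$
\gamma(\delta)\,\mathbb E[D_{i+1}-D_i]-\mathbb E\sum_{t=D_i}^{D_{i+1}-1}p(\Delta(t)), \tag{10}
$$

*evaluated under that policy. This holds whenever $\gamma(\delta)<p_\infty$ or $p$ is eventually constant.*

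*Proof.* See Appendix B. ∎

Equations (9)–(10) give the formula of [1, Theorem 10].

### B. Asymptotic Optimality

As in [1, Theorem 11], assume that the transmission times are bounded and that every $p_m$ is constant from some AoI $\delta_{\rm bound}$ onward. The $r$-th system has $r$ copies of each source and $rN$ channels, all initially idle. Copies of a source share its initial AoI and have independent transmission times. Let $C_r(\pi)$ be the time-average expected weighted error of policy $\pi$, summed over all copies and divided by $r$.

The *relaxed problem* takes $r=1$ and requires only that the time-average expected number of busy channels be at most $N$. (In [1], zero-cost dummy sources turn this constraint into an equality.) Let $R$ be its optimal value, and let $\lambda^*$ be the optimal dual variable used in [1].

Let $\pi_W$ denote [1, Algorithm 1]. It assigns free channels to idle sources with a positive Whittle index, in decreasing order of the index. Source $m$ always uses its position $b^*$ from Theorem 2 at $\lambda=\lambda^*$. We describe each copy by its state $s=(m,\min\{\delta,\delta_{\rm bound}\},d)$, which ranges over a finite set. Ties between states are broken in a fixed order.

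Let $V_s(t)$ be the number of copies in state $s$ just before scheduling in slot $t$, divided by $r$. Then $V(t)$ lies in the set $\mathcal V$ of non-negative vectors with mass $1$ for each $m$ and total mass at most $N$ on the states with $d>0$. Under $\pi_W$, the conditional mean of $V(t+1)$ is $\Psi(V(t))$, for a map $\Psi:\mathcal V\to\mathcal V$ that does not depend on $r$. This map is written out in (18).

**Definition 1 (Uniform Global Attractor [1], [14]).** The attractor condition holds if the vector $v^*$ of long-run state frequencies of an optimal solution to the relaxed problem satisfies

$$
\lim_{k\to\infty}\ \sup_{v\in\mathcal V}\|\Psi^k(v)-v^*\|=0.
$$

**Theorem 4.** *If the transmission times are bounded, the functions $p_m$ are eventually constant, and the attractor condition holds, then $C_r(\pi)\ge R$ for every $r$ and every policy $\pi$, and*

$$
\lim_{r\to\infty}C_r(\pi_W)=R.
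$$

*Proof.* See Appendix C. ∎

Thus $\pi_W$ is asymptotically optimal. The attractor condition is a substantial hypothesis, and it is assumed here just as it is in [1].

## IV. Conclusions

For a bounded AoI function and i.i.d. transmission times with a finite mean, the index rule selects a minimizer of the sequence $F_\beta$. Summing over delivery cycles proves that the rule is optimal whenever its threshold equation has a root. A root can fail to exist only if the optimal value equals $p_\infty$. Under the additional assumptions of Section III, the Whittle index and asymptotic optimality also have short direct proofs.

## Appendix A: Proofs of Theorem 1 and Theorem 2

We omit the subscript $\beta$ in (7) and set $L=\sup|p|+|\lambda|+|\beta|$. For $x\ge1$, we have $|P(x)|\le Lx$ and $|F(x)-P(x)|\le L\mu$.

### A. The Summation Identity

During the cycle $[D_i,D_{i+1})$, the next feature is submitted at AoI $A_i=b_i+S_{i+1}-S_i\ge b_i+T_i$. The AoI runs from $b_i+T_i$ to $A_i+T_{i+1}-1$, and the channel is busy for $T_{i+1}$ slots. With $\ell(t)=p(\Delta(t))+\lambda c(t)-\beta$, this gives

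$$
\sum_{t=D_i}^{D_{i+1}-1}\ell(t)=P(A_i+T_{i+1})-P(b_i+T_i)+\lambda T_{i+1}. \tag{11}
$$

Fix $n\ge1$ and let $\nu=\min\{i:S_i\ge n\}$, so that $1\le\nu\le n$. Suppose that $\mathbb E D_\nu<\infty$, which makes all terms below integrable.

Multiply (11) by the indicator of $\{i<\nu\}=\{S_i<n\}$ and take expectations. This event and $b_i$ are determined by $H_i$, so $P(b_i+T_i)$ may be replaced by $F(b_i)$. The event and $A_i$ are determined by $H_{i+1}$, so $P(A_i+T_{i+1})+\lambda T_{i+1}$ may be replaced by $F(A_i)+\lambda\mu$. Summing over $i<n$ yields

$$
\mathbb E\sum_{t<n}\ell(t)=\mathbb E\sum_{i<\nu}\big[F(A_i)-F(b_i)+\lambda\mu\big]+e_n,
\qquad |e_n|\le L\big(\mu+\mathbb E[D_\nu-n]\big). \tag{12}
$$

The error $e_n$ accounts for the slots in $[0,D_0)$ and $[n,D_\nu)$. To control it, we use the fact that identically distributed, integrable variables $Z_i\ge0$ satisfy

$$
\mathbb E\max_{i\le n}Z_i=o(n). \tag{13}
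$$

Indeed, the left side is at most $a+(n+1)\mathbb E(Z_0-a)^+$ for every $a>0$.

### B. A Test for the Optimal Value

A *stationary policy* $(b,z)$ always uses position $b$ and waits $z(T_i)$ slots after delivery $i$, where $\mathbb E z(T)<\infty$. Define

$$
\begin{aligned}
K_{b,z}(\beta)&=\mathbb E\,F(b+T+z(T))-F(b)+\lambda\mu,\\
J_b(\beta)&=\mathbb E\,G(b+T)-F(b)+\lambda\mu\ \in[-\infty,\infty).
\end{aligned}
$$

The number $K_{b,z}(\beta)$ is the expectation of (11) under $(b,z)$. It is affine in $\beta$, with slope $-\mu-\mathbb Ez(T)<0$. Moreover,

$$
J_b(\beta)=\inf_z K_{b,z}(\beta). \tag{14}
$$

Here "$\le$" follows from the definition of $G$. For "$\ge$", choose $z(T)\in\{0,\ldots,k\}$ to minimize $F(b+T+z(T))$, and let $k\to\infty$ by monotone convergence.

**Lemma 1.** *(a) The cost of a stationary policy $(b,z)$ is the zero of $K_{b,z}$.*

*(b) Let $\mathcal B$ be a non-empty set of buffer positions. All policies with positions in $\mathcal B$ have cost at least $\beta$ if and only if $J_b(\beta)\ge0$ for every $b\in\mathcal B$.*

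*Proof.* (a) Let $\beta$ be that zero. Since $T_i$ is independent of $\{S_i<n\}$, the expected sum on the right of (12) equals $K_{b,z}(\beta)\,\mathbb E\nu=0$. Since $S_{\nu-1}<n$,

$$
D_\nu-n\le T_{\nu-1}+z(T_{\nu-1})+T_\nu\le2\max_{i\le n}\big(T_i+z(T_i)\big).
$$

Thus $e_n=o(n)$ by (13), and the cost is $\beta$.

(b) Suppose that all these policies have cost at least $\beta$. By (a), $K_{b,z}(\beta)\ge0$ for all $b\in\mathcal B$ and all $z$. Hence $J_b(\beta)\ge0$ by (14).

Conversely, suppose that $J_b(\beta)\ge0$ on $\mathcal B$, and take any policy with positions in $\mathcal B$. Given $n$, alter it so that from slot $n$ onward it submits as soon as the channel is free. The altered policy is causal and has the same cost in the first $n$ slots. It satisfies $S_\nu=\max\{n,D_{\nu-1}\}$, so $D_\nu-n\le2\max_{i\le n}T_i$.

Now apply (12). Since $F(A_i)\ge G(b_i+T_i)$ and $T_i$ is independent of $H_i$,

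$$
\mathbb E\sum_{t<n}\ell(t)\ \ge\ \mathbb E\sum_{i<\nu}J_{b_i}(\beta)-L\Big(\mu+2\,\mathbb E\max_{i\le n}T_i\Big)\ \ge\ -o(n).
$$

Hence the original policy has cost at least $\beta$. ∎

### C. The Index Rule Minimizes $F$

By (7),

$$
F(x+\tau)-F(x)=\sum_{k=0}^{\tau-1}\big(\mathbb E\,p(x+k+T)-\beta\big).
$$

Comparing this with (3), we obtain

$$
\gamma(x)\ge\beta\iff F(y)\ge F(x)\ \text{ for all }y\ge x. \tag{15}
$$

In particular, every minimizer of $F$ on $[x,\infty)$ has index at least $\beta$.

Conversely, suppose that $y$ is the first age in $[x,\infty)$ with $\gamma(y)\ge\beta$. By (15), $F$ attains its infimum over $[x,\infty)$ at some point of $[x,y]$. That point has index at least $\beta$, so it equals $y$. Therefore $F(y)=G(x)$.

Let $z_\beta(T)$ be the waiting time of the threshold policy $(b,\beta)$. Taking $x=b+T$ shows that

$$
\mathbb E z_\beta(T)<\infty\quad\Longrightarrow\quad J_b(\beta)=K_{b,z_\beta}(\beta)=\text{the left side of (5)}. \tag{16}
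$$

### D. Completion of the Proofs

*Theorem 1(a).* If $\beta$ is a root, then $J_b(\beta)=K_{b,z_\beta}(\beta)=0$ by (16). By Lemma 1(a), the threshold policy has cost $\beta$. By Lemma 1(b), no policy with position $b$ has a smaller cost. The ratio formula is a rearrangement of (5).

*Theorem 1(b).* If $\beta>p_\infty$, then $\liminf_{x\to\infty}P(x)=-\infty$. Hence $G\equiv-\infty$ and $J_b(\beta)=-\infty$. Lemma 1(b) gives $\bar p_{b,opt}<\beta$, which proves $\bar p_{b,opt}\le p_\infty$.

If $\beta<p_\infty$, there are $\varepsilon>0$ and $\kappa$ such that $F(y)\ge\varepsilon y-\kappa$ for all $y$. So $F$ has a minimizer $y$ on each $[x,\infty)$, and

$$
\varepsilon y-\kappa\le F(y)\le F(x)\le L(x+\mu).
$$

Starting from AoI $x=b+T$, rule (4) submits no later than at AoI $y$. Hence

$$
\mathbb Ez_\beta(T)<\infty\qquad\text{for every }\beta<p_\infty. \tag{17}
$$

By (14) and (16), $J_b$ is concave and finite on $(-\infty,p_\infty)$, so it is continuous there. By Lemma 1(b), it is non-negative exactly when $\beta\le\bar p_{b,opt}$. If $\bar p_{b,opt}<p_\infty$, it follows that $J_b(\bar p_{b,opt})=0$. By (16)–(17), $\bar p_{b,opt}$ is a root.

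*Theorem 2.* By Lemma 1(b), the inequalities $\bar p_{opt}\ge\beta$ and $\min_b\bar p_{b,opt}\ge\beta$ are both equivalent to $\min_bJ_b(\beta)\ge0$. The two values are therefore equal, and part (a) follows from Theorem 1. Part (b) holds because silence has cost $p_\infty$ when the averages in (6) converge. ∎

## Appendix B: Proof of Theorem 3

Since $c(t)\ge0$, the value $\bar p_{opt}(\lambda)$ is non-decreasing in $\lambda$. It is also at most $p_\infty$. Hence the set (8) increases with $\lambda$. States with $d>0$ belong to it for every $\lambda$, so their index is $-\infty$.

Fix $\delta$ and put $\beta=\gamma(\delta)$. By (15), $G_\beta(\delta)=F_\beta(\delta)$ is finite. This forces $\beta\le p_\infty$, because $G_\beta\equiv-\infty$ otherwise. Let $\omega$ denote the right side of (9), so that

$$
\min_bJ_b(\beta)=\mu(\lambda-\omega).
$$

If $\lambda<\omega$, Lemma 1(b) gives $\bar p_{opt}(\lambda)<\beta\le p_\infty$. Hence $(\delta,0)\notin\Omega(\lambda)$.

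If $\lambda>\omega$, then $J_b(\beta)>0$ for all $b$, and Lemma 1(b) gives $\bar p_{opt}(\lambda)\ge\beta$. The case $\bar p_{opt}(\lambda)=\beta<p_\infty$ is impossible, since Theorem 1 and (16) would give $J_{b^*}(\beta)=0$. Hence $(\delta,0)\in\Omega(\lambda)$. This proves (9).

Formula (10) follows from (16) with $\lambda=0$. If $\gamma(\delta)<p_\infty$, the mean waiting time is finite by (17). If $p$ is eventually constant, then $\gamma(x)=p_\infty\ge\gamma(\delta)$ for all large $x$, so the waiting time is bounded. ∎

## Appendix C: Proof of Theorem 4

*Lower bound.* Divide the $r$-th system into $r$ groups, each with one copy of every source. Given a policy $\pi$, pick one group uniformly at random and follow the decisions of $\pi$ on it, simulating the other groups. This is a randomized causal policy for $M$ sources. It uses at most $N$ channels in expectation in each slot, and its cost is $C_r(\pi)$. Therefore $C_r(\pi)\ge R$.

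*The map $\Psi$.* Write $s'\succ s$ if $\pi_W$ ranks the idle state $s'$ ahead of $s$. Given $V(t)=v$, the mass scheduled from an idle state $s$ with a positive index is

$$
u_s(v)=\min\Big\{v_s,\ \Big(N-\sum_{s'\text{ busy}}v_{s'}-\sum_{s'\succ s}v_{s'}\Big)^+\Big\}.
$$

For all other states, $u_s(v)=0$. Let $Q^1_s$ and $Q^0_s$ be the distributions of the next state of a copy in state $s$ that does, or does not, start a transmission. They are well defined because each source uses a fixed buffer position. Then

$$
\Psi(v)=\sum_s\big[u_s(v)\,Q^1_s+(v_s-u_s(v))\,Q^0_s\big]. \tag{18}
$$

This map is Lipschitz in the Euclidean norm, with a constant $\Lambda$ that does not depend on $r$.

*Upper bound.* Given the past and the decisions in slot $t$, the $rM$ copies move independently. So $rV(t+1)$ is a sum of $rM$ independent random unit vectors, and its mean is $r\Psi(V(t))$. Adding their variances gives

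$$
\mathbb E\|V(t+1)-\Psi(V(t))\|\le\sqrt{M/r}.
$$

Let $\varepsilon_k=\sup_{v\in\mathcal V}\|\Psi^k(v)-v^*\|$. Applying the last bound over $k$ consecutive slots, we obtain, for all $t\ge0$,

$$
\mathbb E\|V(t+k)-v^*\|\le\varepsilon_k+(1+\Lambda+\cdots+\Lambda^{k-1})\sqrt{M/r}.
$$

For $s=(m,\delta,d)$, put $\rho_s=w_mp_m(\delta)$. The normalized cost in slot $t$ is $\langle\rho,V(t)\rangle$, and $\langle\rho,v^*\rangle=R$ by Definition 1. Averaging over time gives

$$
|C_r(\pi_W)-R|\le\|\rho\|\Big(\varepsilon_k+(1+\Lambda+\cdots+\Lambda^{k-1})\sqrt{M/r}\Big).
$$

Letting $r\to\infty$ and then $k\to\infty$ proves the theorem. ∎
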